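\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\proofstep}[1]{\par\medskip\noindent\underline{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Score Difference Estimation in Diffusion Models\\ with a Smooth Ratio and a Rough Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

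\begin{document}
\maketitle

\begin{abstract}
Transfer learning for diffusion models relies on the idea that a score difference is easy to learn when the density ratio is smooth, however complicated the source distribution may be. We ask whether this advantage survives the addition of noise, and we determine how much of it does. Suppose that the log-density ratio has smoothness $s>1$ and that we observe $n$ target samples and $m\ge n$ source samples. For an arbitrary source on $[0,1]^d$, the minimax squared error integrated over the whole diffusion, without early stopping, is of exact order $n^{-2s/(2s+d)}+m^{-2/d}$. For a positive $\beta$-smooth source density the second term becomes $m^{-2(\beta+1)/(2\beta+d)}$. This term persists even when the log-ratio is linear and known. For arbitrary sources we also find the rate at each noise level $\sigma\le1$, up to a logarithmic factor. For smooth sources we find the exact rate at the hardest noise level, and it can be polynomially slower than the rate without noise. The upper bounds combine logistic regression on matched pairs with a stability inequality. The same inequality shows that guidance computed for one pre-trained model remains accurate for any other model that is close in Wasserstein distance.
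\end{abstract}

\section{Introduction}
Given a source law $P$ and a target law $Q$, write $p_\sigma$ and $q_\sigma$ for their densities after adding $\mathcal N(0,\sigma^2I_d)$ noise. The score difference $g^\star_\sigma=\nabla\log q_\sigma-\nabla\log p_\sigma$ is the extra drift that turns a diffusion model for $P$ into one for $Q$. Indeed, the process
\begin{equation}\label{eq:sde}
\dd Y_t=\big(\nabla\log p_{\sigma(t)}+v_{\sigma(t)}\big)(Y_t)\,\dd t+\dd W_t,\qquad \sigma(t)=\sqrt{T-t},
\end{equation}
has terminal law $Q$ when $v=g^\star$ and $Y_0\sim q_{\sqrt T}$. Guided transfer learning \cite{ouyang} and discriminator guidance \cite{kim} fit $v$ from samples of the two laws.

Xie, Blanchet and Xu \cite{xbx} argue that this field is easier to learn than either score, because the ratio of two related distributions is simpler than the distributions themselves. Their static theory expresses this by giving the log-ratio $s$ derivatives and the densities only two. Their diffusion theory keeps the noise above a fixed level. There the smoothness comes from the noise, and the ratio of the clean laws plays no role. This leaves a question between the two theories: \emph{does the benefit of a smooth ratio survive a small amount of noise, or must one then learn the source as well?}

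The simplest ratio already shows a difficulty. If $\dd Q/\dd P\propto e^{\theta x_1}$, completing the square gives
\begin{equation}\label{eq:linear}
g^\star_\sigma(y)=\theta e_1+\nabla\log p_\sigma(y+\theta\sigma^2e_1)-\nabla\log p_\sigma(y).
\end{equation}
Without noise the source cancels. With noise it returns through $\sigma^2\nabla^2\log p_\sigma$, which can oscillate with constant amplitude on the scale $\sigma$.

We determine the statistical cost of this effect. With $n$ target samples, $m\ge n$ source samples and an $s$-smooth log-ratio, the minimax error integrated over all noise levels is
\begin{equation}\label{eq:main}
\asymp\ n^{-\frac{2s}{2s+d}}+m^{-\frac{2(\beta+1)}{2\beta+d}}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here $\beta$ is the smoothness of the source density, and $\beta=0$ stands for an arbitrary, possibly singular, source. Thus the score difference can be learned without early stopping even when neither score can. On the other hand, when $m=n$, $\beta=0$ and $d\ge3$, smoothness of the ratio beyond $s=d/(d-2)$ brings no gain.

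The same theorems give rates at a single noise level and show that noise can make the problem polynomially harder. Section~\ref{sec:gen} replaces $d$ by the covering dimension of the source and proves that guidance is stable under Wasserstein perturbations of the source.

\paragraph{Closely related literature.}
Two groups of papers are relevant: those on guidance estimation and those on minimax estimation of a single score.

In the first group, Ouyang et al.\ \cite{ouyang} express the score difference through the posterior mean of the clean ratio. Xie, Blanchet and Xu \cite{xbx} obtain the rate $n^{-(s-1)/(d+2s-1)+o(1)}$ on a fixed time window, and a lower bound in the static case. Chang et al.\ \cite{chang} and Suchkov \cite{suchkov} prove upper bounds for the guidance of a known weight at positive noise. The closest work on small noise is by Yang and Madrid Padilla \cite{ymp}. For densities bounded above and below, they show that the score difference stays bounded as $\sigma\to0$. Under a boundary condition, they show that it stays smooth if the source density is as smooth as the ratio. They bound the risk for the target score by $\tilde{\mathcal O}(m^{-2\beta/(2\beta+d)}+n^{-\alpha})$, where $\alpha$ comes from a structural assumption on the noised score difference. We make assumptions only on the clean laws, allow singular sources, and prove matching lower bounds.

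In the second group, the rate $1/(n\sigma^{d+2})$ for one score at noise level $\sigma$ is known \cite{wwy,zhang,dou}. Luo et al.\ \cite{luo} treat arbitrary compactly supported laws and a Wasserstein shift of size $\varepsilon\le\sigma_0$. They show that the score error integrated over $\sigma\ge\sigma_0$ has minimax order $1/(n\sigma_0^d)+\varepsilon^2/\sigma_0^2$ when $n\sigma_0^d\ge1$. Early stopping is therefore unavoidable for a score, whereas our bounds for the difference hold with $\sigma_0=0$. For $d\ge3$, the second term of \eqref{eq:main} is the square of the minimax rate for estimating $P$ in $W_1$ \cite{liang,nwb}.

\section{Problem setup and proposed method}\label{sec:setup}
Let $\Omega=[0,1]^d$, let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and write $P(F)=\int F\,\dd P$. For $\alpha>0$, let $\|f\|_{C^\alpha}$ be the largest of the supremum norms of $\nabla^jf$ on $\Omega$, $0\le j<\alpha$, and the H\"older seminorm of exponent $\alpha+1-\lceil\alpha\rceil$ of the highest of these derivatives. Fix $s>1$ and $L>0$, and define
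\[
\cH:=\{f:\|f\|_{C^s}\le L\}\ \subset\ \cH_1:=\{f\in C^1(\Omega):|f|\le L,\ |\nabla f|\le L\}.
\]
Let $\cP_0$ be the set of \emph{all} Borel probability measures on $\Omega$. For $\beta>0$, let $\cP_\beta$ consist of those with a density $p$ such that $1/2\le p\le2$ and $\|p-1\|_{C^\beta}\le L$. The tilt of $P$ by $f$ is $P^f:=e^fP/P(e^f)$.

\begin{assumption}[Source and target]\label{assm}
For some $\beta\ge0$, we have $P\in\cP_\beta$ and $Q=P^{f^\star}$ with $f^\star\in\cH$. We observe independent samples $X^p_1,\dots,X^p_m\sim P$ and $X^q_1,\dots,X^q_n\sim Q$, where $m\ge n\ge2$.
\end{assumption}
The constants $c,C$ and those implicit in $\lesssim$ depend only on $d,s,\beta,L$. In particular, they do not depend on $\sigma$.

\paragraph{Learning objective.}
Set $p_\sigma=P*\varphi_\sigma$, $q_\sigma=Q*\varphi_\sigma$ and
\[
g_\sigma[P,f]:=\nabla\log(P^f*\varphi_\sigma)-\nabla\log(P*\varphi_\sigma),\qquad g^\star_\sigma:=g_\sigma[P,f^\star].
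\]
When $\beta>0$ we also allow $\sigma=0$, with $p_0=p$ and $g_0^\star=\nabla f^\star$. Errors are measured by
\[
\|v\|_\sigma^2:=\int|v|^2p_\sigma,\qquad \|v\|_{\rm int}^2:=\int_0^\infty\|v_\sigma\|_\sigma^2\,2\sigma\,\dd\sigma .
\]
Since $e^{-2L}\le q_\sigma/p_\sigma\le e^{2L}$, weighting by $q_\sigma$ or by the mixture changes only constants. The minimax risks are
\[
\cR_\sigma(\beta):=\inf_{\widehat g}\sup_{P\in\cP_\beta,\,f^\star\in\cH}\E\|\widehat g-g^\star_\sigma\|_\sigma^2,\qquad
\cR_{\rm int}(\beta):=\inf_{\widehat g}\sup_{P\in\cP_\beta,\,f^\star\in\cH}\E\|\widehat g-g^\star\|_{\rm int}^2 .
\]
This covers the variance-preserving model $X_t=e^{-t/2}X_0+\sqrt{1-e^{-t}}\,\xi$. Its score difference is $e^{t/2}g^\star_\sigma(e^{t/2}x)$ with $\sigma^2=e^t-1$, so its squared error integrated over $t\in(0,\infty)$ is exactly $\|\cdot\|_{\rm int}^2$.

\paragraph{Matched classification reformulation.}
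Take one source point and one target point, both conditioned to lie in a set $A$. Given the unordered pair $\{x,x'\}$ with $x\ne x'$, the probability that $x'$ is the target point equals $e^{-\ell_{f^\star}(x,x')}$, where
\[
\ell_f(x,x'):=\log\big(1+e^{f(x)-f(x')}\big).
\]
The source has cancelled. This is the conditional likelihood used in matched case--control studies \cite{breslow}.

Let $\cA_1,\dots,\cA_J$ be finite Borel partitions of $\Omega$, with $J\le d+1$. For a cell $A$, let $X^p_{A,i}$ and $X^q_{A,i}$ be the $i$th source and target observations that fall in $A$, and let $N_A$ be the smaller of the two counts. For a finite class $\cF\subset\cH_1$, define
\begin{equation}\label{eq:fhat}
\widehat f\in\arg\min_{f\in\cF}\ \sum_{j=1}^J\sum_{A\in\cA_j}\sum_{i=1}^{N_A}\ell_f(X^p_{A,i},X^q_{A,i}).
\end{equation}

\paragraph{Function class.}
For $0<h\le1$, let $\cF_h\subset\cH$ be an $h^s$-net of $\cH$ in the supremum norm with $\log|\cF_h|\lesssim h^{-d}$ \cite{kt}. We use the standard interpolation inequality
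\begin{equation}\label{eq:interp}
\|\nabla\delta\|\lesssim h^{-1}\|\delta\|+h^{s-1}\|\delta\|_{C^s},
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega)$ or of $L^\infty(\Omega)$. It follows from Taylor expansion on cubes of side $1/\lceil1/h\rceil$ and equivalence of norms on polynomials. In particular, some $f_0\in\cF_h$ satisfies
\begin{equation}\label{eq:net}
\|f_0-f^\star\|_\infty\lesssim h^s,\qquad\|\nabla(f_0-f^\star)\|_\infty\lesssim h^{s-1}.
\end{equation}

\paragraph{Proposed learning method.}
Halving $m$ and $n$ changes only constants, so for the upper bounds we assume two independent source samples of size $m$. The first is used in \eqref{eq:fhat}. The second gives an estimate $\widehat P$ of $P$, which is either the empirical measure or a density estimate. Put
\[
K:=Le^{2L},\qquad\bar\sigma:=\sigma\wedge1,\qquad w_\sigma:=(\bar\sigma/\sigma)^2,
\]
and let $\Pi_\tau$ be the Euclidean projection onto the centered ball of radius $Kw_\sigma\tau$. The estimator is
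\begin{equation}\label{eq:ghat}
\widehat g_\sigma:=\Pi_\tau\,g_\sigma[\widehat P,\widehat f].
\end{equation}
It fits the ratio on clean data, where the ratio is smooth, and then adds the noise analytically. Our purpose is statistical, and we make no claim that \eqref{eq:fhat} can be computed efficiently.

\section{Upper bound analysis}\label{sec:upper}
For $0<\sigma\le1$, define
\[
\rho_\sigma:=1\wedge\left[\min\left\{(n\sigma^2)^{-\frac{2(s-1)}{d+2s-2}},\ \frac1{n\sigma^{d+2}}\right\}+\frac1{m\sigma^d}\right].
\]
The results of this section are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Convergence rates]\label{thm:upper}
Under Assumption~\ref{assm}, the following bounds hold.
\begin{enumerate}
\item[(i)] \emph{Whole diffusion.} For every $\beta\ge0$,
\[
\cR_{\rm int}(\beta)\lesssim n^{-\frac{2s}{2s+d}}+m^{-\frac{2(\beta+1)}{2\beta+d}}.
\]
\item[(ii)] \emph{One noise level, arbitrary source.} For $0<\sigma\le1$, we have $\cR_\sigma(0)\lesssim\rho_\sigma\log^2n$.
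\item[(iii)] \emph{Hardest noise level, smooth source.} For $\beta>0$,
\[
\cR_0(\beta)\lesssim n^{-\frac{2(s-1)}{2s+d}},\qquad
\sup_{\sigma\ge0}\cR_\sigma(\beta)\lesssim n^{-\frac{2(s-1)}{2s+d}}+m^{-\frac{2\beta}{2\beta+d}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
(a) For an arbitrary source, the second term in (i) is at most of the order of the first exactly when $m\gtrsim n^{sd/(2s+d)}$.

\noindent(b) For $\sigma\ge n^{-1/(2s+d)}$, the rate $\rho_\sigma$ has the order of the known rate for a single score, and we attain it by estimating the two scores separately. The smooth ratio helps below this threshold, where $n\sigma^2$ acts as an effective sample size. The exponent $2(s-1)/(d+2s-2)$ also occurs in an upper bound of \cite{suchkov}, for a different observation model.

\noindent(c) The rate for $\cR_0(\beta)$ is the classical one for a first derivative \cite{stone} and agrees with the static lower bound of \cite{xbx}. We include it for comparison.
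\end{remark}

\paragraph{Proof outline.}
We split the error as
\begin{equation}\label{eq:split}
\widehat g_\sigma-g^\star_\sigma=\underbrace{\Pi_\tau g_\sigma[\widehat P,\widehat f]-g_\sigma[P,\widehat f]}_{\text{source error}}+\underbrace{g_\sigma[P,\widehat f]-g_\sigma[P,f^\star]}_{\text{ratio error}}.
\end{equation}
Lemma~\ref{lem:post} writes the score difference in a form with no negative power of $\sigma$ at small noise. Lemmas~\ref{lem:source} and~\ref{lem:ratio} control the two errors, and Lemma~\ref{lem:oracle} bounds the error of $\widehat f$.

For $y\in\R^d$, let $\pi_y(\dd x):=\varphi_\sigma(y-x)P(\dd x)/p_\sigma(y)$ be the posterior, and let $\bar y$ be the point of $\Omega$ nearest to $y$. Define
\[
z(x):=\frac{x-\bar y}{\bar\sigma},\qquad u(x):=\frac{e^{f(x)}-e^{f(\bar y)}}{\bar\sigma},\qquad V(y):=\pi_y(|z|^2),\qquad \Tail_\sigma(\tau):=\int_{\{V>\tau\}}V^2p_\sigma .
\]
The identity in the next lemma is a rescaling of the known covariance formula for guidance \cite{ouyang,ymp}.

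\begin{lemma}[Posterior representation]\label{lem:post}
For $P\in\cP_0$, $f\in\cH_1$ and $\sigma>0$,
\begin{equation}\label{eq:cov}
g_\sigma[P,f](y)=\frac{\pi_y^f(x)-\pi_y(x)}{\sigma^2}=w_\sigma\frac{\pi_y(uz)-\pi_y(u)\pi_y(z)}{\pi_y(e^f)},
\end{equation}
and $|g_\sigma[P,f]|\le Kw_\sigma V$. Moreover, $\Tail_\sigma(\tau)\lesssim e^{-\tau/8}$ for $\tau\ge0$. If $\sigma\ge1$, or if $P\in\cP_\beta$ with $\beta>0$, then $V\le4d$.
\end{lemma}

\begin{lemma}[Changing the source]\label{lem:source}
Let $P,P'\in\cP_0$, $f\in\cH_1$, $\sigma>0$ and $\tau\ge1$. Then
\[
\big\|\Pi_\tau g_\sigma[P',f]-g_\sigma[P,f]\big\|_\sigma^2\lesssim w_\sigma^2\big(\tau^2\Delta+\Tail_\sigma(\tau)\big),
\]
where the quantity $\Delta$, defined in \eqref{eq:Delta}, satisfies
\[
\Delta\lesssim\min\big\{1,\ \chi^2(P'\|P),\ W_2^2(P,P')/\bar\sigma^2\big\}.
\]
If $P'$ is the empirical measure of $m$ independent draws from $P$, then $\E\Delta\lesssim1/(m\bar\sigma^d)$.
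\end{lemma}
At small noise the last bound is smaller by a factor $\sigma^2$ than its counterpart for a score. This gain removes the need for early stopping.

\begin{lemma}[Changing the ratio]\label{lem:ratio}
Let $P\in\cP_0$, $f,f'\in\cH_1$ and $\delta=f'-f$. Then
\begin{align}
\|g[P,f']-g[P,f]\|_{\rm int}^2&\lesssim\Var_P(\delta),\label{eq:ratio-int}\\
|g_\sigma[P,f'](y)-g_\sigma[P,f](y)|^2&\lesssim\sigma^{-2}\,V(y)\,\Var_{\pi_y}(\delta).\label{eq:ratio-pt}
\end{align}
\end{lemma}

\begin{lemma}[Oracle inequality for matched pairs]\label{lem:oracle}
Write $P_A=P(\cdot\mid A)$ and
\[
\cE(f):=\sum_{j=1}^J\cE_j(f),\qquad \cE_j(f):=\sum_{A\in\cA_j:\,P(A)\ge1/m}P(A)\,\Var_{P_A}(f-f^\star).
\]
Suppose that, for some $f_0\in\cF$, the oscillation of $f_0-f^\star$ on every cell is at most $\varepsilon$. Then
\[
\E\,\cE(\widehat f)\lesssim\varepsilon^2+\frac{\log|\cF|}n .
\]
\end{lemma}
The single cell $\Omega$ suffices for (i) and (iii). For (ii) we match within cells of diameter about $\sigma$. This lowers $\varepsilon$ from $h^s$ to about $\sigma h^{s-1}$, which offsets the factor $\sigma^{-2}$ in \eqref{eq:ratio-pt}.

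\section{Minimax lower bound}\label{sec:lower}
Every term in Theorem~\ref{thm:upper} is necessary. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Under Assumption~\ref{assm}, the bounds in Theorem~\ref{thm:upper}(i) and (iii) also hold with $\gtrsim$, and $\cR_\sigma(0)\gtrsim\rho_\sigma$ for $0<\sigma\le1$. Moreover, there is $\gamma=\gamma(d)>0$ such that
\begin{equation}\label{eq:hump}
\cR_\sigma(\beta)\gtrsim\min\Big\{\sigma^{2\beta},\frac1{m\sigma^d}\Big\}\qquad(\beta\ge0,\ 0<\sigma\le\gamma).
\end{equation}
The terms involving $m$ remain lower bounds when $f^\star(x)=\theta x_1$ is known, for a suitable constant $\theta>0$. The terms involving $n$ remain lower bounds when $P$ is known.
\end{theorem}

\paragraph{Technical ingredients.}
We apply Assouad's method to three families. The first perturbs the ratio over a uniform source, as in static lower bounds. The second keeps the ratio fixed up to normalization and perturbs the source. Its members all have the same score difference at $\sigma=0$, and they are separated only after noise is added, through \eqref{eq:linear}. The third places the source on well-separated pairs of atoms at distance $2\sigma$. The slope of the ratio across such a pair affects the score difference at full strength, but it changes the weights of the atoms only in proportion to $\sigma$.

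\paragraph{Discussion on the effect of noise.}
Let $m=n$ and $\beta>0$. By part (iii) and its converse, the hardest noise level is polynomially harder than $\sigma=0$ if and only if
\[
\beta<\frac{d(s-1)}{d+2}.
\]
This occurs for the smoothness indices allowed in \cite{xbx}. For $\beta=2$, $s=4$ and $d\ge5$, the risk has order $n^{-6/(d+8)}$ at $\sigma=0$. It rises to order $n^{-4/(d+4)}$ at $\sigma\asymp n^{-1/(d+4)}$ and falls to $\tilde{\mathcal O}(1/n)$ at $\sigma=1$. The only gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} is the factor $\log^2n$ in (ii), and we have not determined the correct logarithmic factor there.

\section{Generalization: low-dimensional sources and reuse of guidance}\label{sec:gen}
Since no density is required, the analysis extends to low-dimensional supports with no manifold structure. Fix an integer $1\le k\le d$ and $C_0\ge2^k$. Let $\cP_{0,k}$ consist of the $P\in\cP_0$ whose support can be covered by at most $C_0h^{-k}$ cubes of side $h$, for every $h\in(0,1]$. The results of this section are proved in Appendix~\ref{app:gen}.

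\begin{theorem}[Unknown low-dimensional support]\label{thm:dim}
Over $P\in\cP_{0,k}$ and $f^\star\in\cH$, the minimax integrated risk is of exact order $n^{-2s/(2s+k)}+m^{-2/k}$. The minimax risk at $\sigma\in(0,1]$ lies between $c\rho_\sigma$ and $C\rho_\sigma\log^2n$, with $d$ replaced by $k$ in $\rho_\sigma$. The constants depend on $d,s,L,C_0$.
\end{theorem}

Next, suppose that the guidance for a reward $f$ was computed from a model $P'$ and is then attached to another model $P$. The two models may be mutually singular. For a bounded measurable field $v$, let $Q^v$ be the terminal law of \eqref{eq:sde} started from $\mathcal N(0,TI_d)$. The usual Girsanov argument gives
\begin{equation}\label{eq:girsanov}
\KL(P^f\,\|\,Q^v)\le\frac d{2T}+\frac{e^{2L}}2\,\|v-g[P,f]\|_{\rm int}^2 .
\end{equation}

\begin{theorem}[Wasserstein stability of guidance]\label{thm:w2}
Let $P,P'\in\cP_0$ satisfy $W_2(P,P')\le\varepsilon$, where $0<\varepsilon\le1/2$, and let $f\in\cH_1$. Set $v_\sigma=\Pi_\tau g_\sigma[P',f]$ with $\tau=16\log(1/\varepsilon)$. Then
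\[
\|v-g[P,f]\|_{\rm int}^2\lesssim\varepsilon^2\log^3(1/\varepsilon),
\]
and $\KL(P^f\|Q^v)$ obeys the same bound when $T\ge\varepsilon^{-2}$. Conversely, let $P'$ be uniform and $f(x)=\theta x_1$. For every field $v$ there is $P\in\cP_0$ with $W_2(P,P')\le\varepsilon$ and $\|v-g[P,f]\|_{\rm int}^2\gtrsim\varepsilon^2$.
\end{theorem}

By \eqref{eq:girsanov} with $T\ge n$, the rate \eqref{eq:main} also bounds the expected KL error of the sampler that adds our estimator to the exact source score. The term in $m$ is the cost of fitting the guidance from samples, as is done in \cite{ouyang,kim,xbx}. It disappears if $g_\sigma[P,\widehat f]$ can be evaluated exactly.

\appendix
\paragraph{Appendix roadmap.}
Appendix~\ref{app:upper} establishes the four lemmas and combines them into Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} constructs the three families used for Theorem~\ref{thm:lower}. Appendix~\ref{app:gen} treats the two extensions.

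\section{Proofs for the upper bounds (Section~\ref{sec:upper})}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:post}}
Differentiating under the integral gives Tweedie's formula, $\nabla\log p_\sigma(y)=(\pi_y(x)-y)/\sigma^2$. The posterior under the prior $P^f$ is $\pi_y^f$, which proves the first equality in \eqref{eq:cov}. The second holds because
\[
\pi_y^f(x)-\pi_y(x)=\frac{\mathrm{Cov}_{\pi_y}(e^f,x)}{\pi_y(e^f)}=\frac{\bar\sigma^2\,\mathrm{Cov}_{\pi_y}(u,z)}{\pi_y(e^f)}.
\]
Since $|u|\le Le^L|z|$ and $\pi_y(e^f)\ge e^{-L}$, Cauchy--Schwarz gives $|g_\sigma[P,f]|\le Kw_\sigma V$.

If $\sigma\ge1$, then $V\le d$ and the remaining claims are immediate. Let $\sigma<1$. For $x\in\Omega$ we have $|x-\bar y|\le|x-y|$. Jensen's inequality therefore gives $\int e^{V/4}p_\sigma\le\E e^{|\xi|^2/4}=2^{d/2}$, where $\xi\sim\mathcal N(0,I_d)$. On $\{V>\tau\}$ we have $V^2\lesssim e^{-\tau/8}e^{V/4}$, and the tail bound follows.

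Finally, let $\beta>0$ and let $\nu_y$ be $\mathcal N(y,\sigma^2I_d)$ conditioned on $\Omega$. Then
\begin{equation}\label{eq:nu}
1/4\le\dd\pi_y/\dd\nu_y\le4 .
\end{equation}
The $i$th marginal of $\nu_y$ has density proportional to
\[
e^{-(x_i-\bar y_i)^2/(2\sigma^2)}\cdot\mathbf 1_{[0,1]}(x_i)\,e^{-|x_i-\bar y_i||\bar y_i-y_i|/\sigma^2}.
\]
On each side of $\bar y_i$, the factor after the dot is nonincreasing in $|x_i-\bar y_i|$. Hence $\nu_y((x_i-\bar y_i)^2)\le\sigma^2$, and $V\le4d$ by \eqref{eq:nu}.\qed

\subsection{Proof of Lemma~\ref{lem:source}}
Write $p'_\sigma$ and $\pi'_y$ for the noised density and the posterior of $P'$. Define the vector $\Psi_y:=(1,e^f,u,z,uz)$ and
\begin{equation}\label{eq:Delta}
\Phi_y(x):=\varphi_\sigma(y-x)\Psi_y(x),\qquad D(y):=|P'(\Phi_y)-P(\Phi_y)|,\qquad\Delta:=\int\frac{D^2}{p_\sigma+p'_\sigma}\,\dd y .
\end{equation}

\proofstep{Step 1: A pointwise comparison.}
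Let $\eta:=D/p_\sigma$. The first coordinate of $\Psi_y$ gives $|p'_\sigma/p_\sigma-1|\le\eta$. Therefore
\begin{equation}\label{eq:eta}
\int(\eta^2\wedge1)\,p_\sigma\le3\int\frac{\eta^2}{2+\eta}\,p_\sigma\le3\Delta .
\end{equation}
If $\eta(y)\le1/2$, then for each $F\in\{e^f,u,z,uz\}$,
\begin{equation}\label{eq:moment}
|\pi'_y(F)-\pi_y(F)|=\frac{\big|\int\varphi_\sigma(y-x)\,(F(x)-\pi_y(F))\,(P'-P)(\dd x)\big|}{p'_\sigma(y)}\le2\eta\,(1+|\pi_y(F)|).
\end{equation}

Suppose that $V(y)\le\tau$. Then $|\pi_y(u)|+|\pi_y(z)|\lesssim\sqrt\tau$ and $|\pi_y(uz)|\lesssim\tau$, while $\pi_y(e^f)$ and $\pi_y'(e^f)$ lie in $[e^{-L},e^L]$. If also $\eta\le1/2$, then \eqref{eq:cov} and \eqref{eq:moment} give $|g_\sigma[P',f]-g_\sigma[P,f]|\lesssim w_\sigma\tau\eta$. The vector $g_\sigma[P,f](y)$ lies in the clipping ball, so applying $\Pi_\tau$ does not increase this distance. For any value of $\eta$, the distance after clipping is at most $2Kw_\sigma\tau$. Thus
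\[
|\Pi_\tau g_\sigma[P',f]-g_\sigma[P,f]|^2\lesssim w_\sigma^2\tau^2(\eta^2\wedge1)\quad\text{on }\{V\le\tau\}.
\]
On $\{V>\tau\}$ both vectors have norm at most $Kw_\sigma V$. Integrating against $p_\sigma$ and using \eqref{eq:eta} proves the main inequality.

\proofstep{Step 2: Empirical and $\chi^2$ bounds.}
For $x\in\Omega$, put $\zeta:=|x-y|/\sigma$. We have $|z|\le\zeta$ if $\sigma\le1$, and $|z|\le\sqrt d$ otherwise. Hence
\begin{equation}\label{eq:envelope}
|\Psi_y(x)|\lesssim(1+\zeta)^2,\qquad|\nabla_x\Psi_y(x)|\lesssim\frac{1+\zeta}{\bar\sigma},\qquad\int\varphi_\sigma(y-x)|\Psi_y(x)|^2\,\dd y\lesssim1 .
\end{equation}
Let $S$ be the support of $P$. For the empirical measure,
\[
\E D(y)^2\le\frac{P(|\Phi_y|^2)}m\le\frac{p_\sigma(y)}m\sup_{x\in S}\varphi_\sigma(y-x)|\Psi_y(x)|^2 .
\]
Since $S\subset\Omega$, it follows that
\begin{equation}\label{eq:emp}
\E\Delta\lesssim\frac1{m\sigma^d}\int e^{-\operatorname{dist}(y,S)^2/(4\sigma^2)}\,\dd y\le\frac{(1+2\sqrt\pi\,\sigma)^d}{m\sigma^d}\lesssim\frac1{m\bar\sigma^d}.
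\end{equation}
If $P'\ll P$, Cauchy--Schwarz gives
\[
D(y)^2\le p_\sigma(y)\int\varphi_\sigma(y-x)|\Psi_y(x)|^2\Big(\frac{\dd P'}{\dd P}(x)-1\Big)^2P(\dd x).
\]
By \eqref{eq:envelope}, $\Delta\lesssim\chi^2(P'\|P)$.

\proofstep{Step 3: The transport bound.}
Let $(X,X')$ be any coupling of $P$ and $P'$. Cauchy--Schwarz gives $\Delta\le\E\,I(X,X')$, where
\[
I(x,x'):=\int\frac{|\Phi_y(x)-\Phi_y(x')|^2}{\varphi_\sigma(y-x)+\varphi_\sigma(y-x')}\,\dd y .
\]
The last bound in \eqref{eq:envelope} shows that $I\lesssim1$. Suppose that $|x-x'|\le\bar\sigma$. At each point $x''$ of the segment $[x,x']$ we have $\varphi_\sigma(y-x'')\le e^\zeta\varphi_\sigma(y-x)$, and therefore
\[
|\nabla\Phi_y(x'')|\lesssim\bar\sigma^{-1}(1+\zeta)^3e^\zeta\varphi_\sigma(y-x).
\]
This gives $I(x,x')\lesssim|x-x'|^2/\bar\sigma^2$. In all cases $I\lesssim1\wedge(|x-x'|^2/\bar\sigma^2)$, and an optimal coupling completes the proof.\qed

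\subsection{Proof of Lemma~\ref{lem:ratio}}
For $\lambda\in[0,1]$, let $f_\lambda=f+\lambda\delta\in\cH_1$. Tilting by $f_\lambda$ multiplies a probability measure by at most $e^{2L}$, and so it multiplies every variance by at most $e^{2L}$. We have
\[
\frac{\dd}{\dd\lambda}\pi_y^{f_\lambda}(x)=\mathrm{Cov}_{\pi_y^{f_\lambda}}(\delta,x),
\]
whose squared norm is at most $e^{4L}\bar\sigma^2V(y)\Var_{\pi_y}(\delta)$. Integrating in $\lambda$ and using \eqref{eq:cov} proves \eqref{eq:ratio-pt}.

For \eqref{eq:ratio-int}, write here $q_\sigma=P^f*\varphi_\sigma$ and $q'_\sigma=P^{f'}*\varphi_\sigma$. Then $g_\sigma[P,f']-g_\sigma[P,f]=\nabla\log(q'_\sigma/q_\sigma)$. The relative de Bruijn identity (see \cite{verdu}) states that
\[
\frac{\dd}{\dd\sigma}\KL(q_\sigma\|q'_\sigma)=-\sigma\int|\nabla\log(q'_\sigma/q_\sigma)|^2q_\sigma .
\]
In our setting it follows from the heat equation by integration by parts, since the log-ratio and its gradient are bounded for each $\sigma>0$ and the densities have Gaussian tails. Integrating in $\sigma$, and using $p_\sigma\asymp q_\sigma$ and data processing, we obtain
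\[
\|g[P,f']-g[P,f]\|_{\rm int}^2\lesssim\KL(P^f\|P^{f'})=\int_0^1(1-\lambda)\Var_{P^{f_\lambda}}(\delta)\,\dd\lambda\lesssim\Var_P(\delta).
\]
The equality is Taylor's formula for $\lambda\mapsto\log P(e^{f_\lambda})$.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}
We use the Hellinger affinity argument of Barron and Cover \cite{bc}, with an extra step for the random numbers of pairs. Let $S_j(f)$ be the sum of $\ell_f-\ell_{f^\star}$ over the pairs formed by $\cA_j$, and let $S(f)=\sum_jS_j(f)$. Fix $f\in\cH_1$ and $j$, and write $\delta=f-f^\star$.

\proofstep{Step 1: One pair.}
Condition on the cell of $\cA_j$ in which each observation lies. The pairs are then independent, and a pair $(U,U')$ in the cell $A$ has law $P_A\otimes(P_A)^{f^\star}$. Let $Z=(\ell_f-\ell_{f^\star})(U,U')$, which vanishes if $U=U'$. Otherwise, given the unordered pair, $Z$ is the log-likelihood ratio of the true Bernoulli law of the order to the one predicted by $f$. The two logits lie in $[-2L,2L]$ and differ by $\pm(\delta(U)-\delta(U'))$. On this range, the KL divergence and the squared Hellinger distance are both comparable to the squared difference of the logits. Hence
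\[
\E Z\le C\,\E(\delta(U)-\delta(U'))^2,\qquad\E e^{-Z/2}\le1-c\,\E(\delta(U)-\delta(U'))^2 .
\]
There are at most $n$ pairs, so $\E S_j(f_0)\lesssim n\varepsilon^2$. By independence, $\E(\delta(U)-\delta(U'))^2\ge\Var_{P_A}(\delta)$. Put $t_A:=c\Var_{P_A}(\delta)$, with $c$ small enough that $t_A\le1$. Removing the conditioning and omitting null cells, we get
\[
\E e^{-S_j(f)/2}\le\E\prod_{A\in\cA_j}e^{-t_AN_A}.
\]

\proofstep{Step 2: The numbers of pairs.}
Multinomial counts are negatively associated. This property is preserved by independent unions and by nondecreasing functions of disjoint sets of variables \cite{jp}. The variables $(N_A)_{A\in\cA_j}$ are therefore negatively associated, and
\[
\E\prod_Ae^{-t_AN_A}\le\prod_A\E e^{-t_AN_A}.
\]
Suppose that $P(A)\ge1/m$, and let $B=\lceil nP(A)\rceil\le n$. Form $B$ disjoint blocks of $\lfloor m/B\rfloor$ source observations and $B$ disjoint blocks of $\lfloor n/B\rfloor$ target observations. Since $B\le2mP(A)$, a source block meets $A$ with probability at least $c$. Since $Q(A)\ge e^{-2L}P(A)$ and $nP(A)\le B$, a target block meets $A$ with probability at least $cnP(A)/B$.

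The number of indices $i\le B$ for which both $i$th blocks meet $A$ is at most $N_A$. It is binomial with mean at least $cnP(A)$. Thus $\E e^{-t_AN_A}\le\exp(-cnP(A)(1-e^{-t_A}))$. Bounding the factors of the remaining cells by $1$, we conclude that
\[
\E e^{-S_j(f)/2}\le e^{-cn\cE_j(f)} .
\]

\proofstep{Step 3: The minimizer.}
H\"older's inequality over $j$ gives $\E\exp\{(cn\cE(f)-S(f)/2)/J\}\le1$. Summing over $f\in\cF$ and applying Jensen's inequality yields
\[
cn\,\E\,\cE(\widehat f)\le J\log|\cF|+\tfrac12\E S(\widehat f).
\]
Finally, $S(\widehat f)\le S(f_0)$ and $\E S(f_0)\lesssim n\varepsilon^2$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Because $\widehat f$ and $\widehat P$ are independent, Lemma~\ref{lem:source} applies conditionally on $\widehat f$. Write $\delta=\widehat f-f^\star$.

\proofstep{Step 1: The ratio error in (i) and (iii).}
Take $J=1$, $\cA_1=\{\Omega\}$ and $\cF=\cF_h$ with $h=n^{-1/(2s+d)}$. Lemma~\ref{lem:oracle} and \eqref{eq:net} give $\E\Var_P(\delta)\lesssim h^{2s}$. By \eqref{eq:ratio-int}, the ratio error contributes $\mathcal O(n^{-2s/(2s+d)})$ to the integrated risk.

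Now let $\beta>0$. Applying \eqref{eq:interp} to $\delta-P(\delta)$ gives $\E P(|\nabla\delta|^2)\lesssim h^{2s-2}$. The estimator $\nabla\widehat f$ therefore attains the stated bound for $\cR_0(\beta)$. For $\sigma>0$ we argue as in the boundedness result of \cite{ymp}. The Brascamp--Lieb inequality \cite{bl} gives $\Var_{\nu_y}(\delta)\le\sigma^2\nu_y(|\nabla\delta|^2)$. By \eqref{eq:nu}, $\Var_{\pi_y}(\delta)\le16\sigma^2\pi_y(|\nabla\delta|^2)$. Combining this with \eqref{eq:ratio-pt} and $V\le4d$, we find that for all $\sigma>0$,
\[
\E\|g_\sigma[P,\widehat f]-g_\sigma^\star\|_\sigma^2\lesssim\E P(|\nabla\delta|^2)\lesssim n^{-\frac{2(s-1)}{2s+d}} .
\]

\proofstep{Step 2: The source error for $\beta=0$.}
Let $e(\sigma)$ be the expected squared $\|\cdot\|_\sigma$-norm of the source error in \eqref{eq:split}. Let $\widehat P$ be the empirical measure. Take $\tau=4d+8\log(m\sigma^d)$ for $m^{-1/d}<\sigma<1$, and $\tau=4d$ otherwise. Lemmas~\ref{lem:post} and~\ref{lem:source} give
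\[
e(\sigma)\lesssim\begin{cases}1,&\sigma\le m^{-1/d},\\ (1+\log(m\sigma^d))^2/(m\sigma^d),&m^{-1/d}<\sigma<1,\\ 1/(m\sigma^4),&\sigma\ge1 .\end{cases}
\]
Substituting $\sigma=m^{-1/d}x$ in the middle range, we obtain
\[
\int_0^\infty e(\sigma)\,\sigma\,\dd\sigma\lesssim m^{-2/d}\Big(1+\int_1^{m^{1/d}}x^{1-d}(1+\log x)^2\,\dd x\Big)+\frac1m\lesssim m^{-2/d}+\frac{(1+\log m)^3}m .
\]
Since $m\ge n$, the last term is $\mathcal O(n^{-2s/(2s+d)})$. This proves (i) for $\beta=0$.

\proofstep{Step 3: The source error for $\beta>0$.}
Take $\tau=4d$, so that the tail term vanishes, and put $\sigma_m=m^{-1/(2\beta+d)}$. For $\sigma>\sigma_m$, the empirical measure gives $e(\sigma)\lesssim w_\sigma^2/(m\bar\sigma^d)$.

For $\sigma\le\sigma_m$, take the usual projection estimator of $p$ by piecewise polynomials of degree $\lceil\beta\rceil-1$ on a grid of mesh $\asymp\sigma_m$. Project it in $L^2(\Omega)$ onto the closed convex set of probability densities, and let $\widehat P$ have the resulting density $\widehat p$. Then
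\[
\E\chi^2(\widehat P\|P)\le2\,\E\|\widehat p-p\|_{L^2(\Omega)}^2\lesssim\sigma_m^{2\beta}+\frac1{m\sigma_m^d}=2\sigma_m^{2\beta},
\]
so $e(\sigma)\lesssim\sigma_m^{2\beta}$. Together, the two ranges give
\[
\sup_{\sigma>0}e(\sigma)\lesssim\sigma_m^{2\beta},\qquad\int_0^\infty e(\sigma)\,\sigma\,\dd\sigma\lesssim\sigma_m^{2\beta+2}+\frac{1+\log m}m .
\]
With Step 1, this completes (i) and (iii).

\proofstep{Step 4: Part (ii) at small noise.}
From now on let $\sigma\le1$, $\tau=8(1+\log n)$ and $h=(n\sigma^2)^{-1/(d+2s-2)}$. Then $e^{-\tau/8}\le1/n$ and
\[
h^{2s-2}=\frac1{n\sigma^2h^d},\qquad\rho_\sigma=1\wedge\Big[\frac1{n\sigma^2(h\vee\sigma)^d}+\frac1{m\sigma^d}\Big].
\]
If $\rho_\sigma=1$, the zero estimator suffices, because $\|g_\sigma^\star\|_\sigma^2\le K^2\Tail_\sigma(0)\lesssim1$. So assume that $\rho_\sigma<1$, which forces $h<1$ and $\rho_\sigma\ge1/n$. This step treats the case $\sigma\le h$.

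Put $r=2\sigma\sqrt\tau$. We use shifted grids, as in \cite{chan}. For $j=1,\dots,d+1$, let $\cA_j$ be the partition of $\Omega$ by the half-open cubes with vertices in $jr(1,\dots,1)+(d+1)r\mathbb Z^d$. Two points at distance less than $r$ share a cell in at least one of these partitions. Indeed, in each coordinate at most one multiple of $r$ lies between them, and that multiple is a cut point of only one partition.

Use these partitions, $\cF=\cF_h$ and the empirical measure $\widehat P$. By Lemma~\ref{lem:source}, the source error contributes $\mathcal O(\tau^2/(m\sigma^d)+1/n)$. By Lemma~\ref{lem:oracle} and \eqref{eq:net},
\begin{equation}\label{eq:local}
\E\,\cE(\widehat f)\lesssim r^2h^{2s-2}+\frac1{nh^d}\lesssim\tau\sigma^2h^{2s-2}.
\end{equation}

Fix the data. Let $Y\sim p_\sigma$, and let $X,X'$ be conditionally independent draws from $\pi_Y$. Each of $X,X'$ has law $P$, and each of $(Y-X)/\sigma$, $(Y-X')/\sigma$ is standard normal. Using \eqref{eq:ratio-pt} on $\{V\le\tau\}$ and Lemma~\ref{lem:post} elsewhere,
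\begin{equation}\label{eq:dirichlet}
\|g_\sigma[P,\widehat f]-g_\sigma^\star\|_\sigma^2\lesssim\frac\tau{\sigma^2}\,\E_{X,X'}(\delta(X)-\delta(X'))^2+\frac1n .
\end{equation}
On $\{|X-X'|\ge r\}$, one of the two normal vectors has squared norm at least $\tau$. As $\delta$ is $2L$-Lipschitz, this event contributes $\mathcal O(\sigma^2e^{-\tau/8})$ to the expectation. Outside this event $X$ and $X'$ share a cell, and for every cell $A$,
\[
\E_{X,X'}\big[(\delta(X)-\delta(X'))^2\mathbf 1\{X,X'\in A\}\big]\le4P(A)\Var_{P_A}(\delta).
\]
There are $\mathcal O(\sigma^{-d})$ cells, and the right side is $\mathcal O(r^2/m)$ when $P(A)<1/m$. Therefore
\[
\E_{X,X'}(\delta(X)-\delta(X'))^2\lesssim\cE(\widehat f)+\frac{\tau\sigma^2}{m\sigma^d}+\frac{\sigma^2}n .
\]
By \eqref{eq:local} and \eqref{eq:dirichlet}, the total risk is $\mathcal O(\tau^2\rho_\sigma)$.

\proofstep{Step 5: Part (ii) at larger noise.}
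Let $h<\sigma\le1$. By \eqref{eq:cov}, $g_\sigma^\star(y)=(\pi_y^{f^\star}(z)-\pi_y(z))/\sigma$. Estimate $\pi_y(z)$ by the corresponding posterior mean under the empirical source measure, projected onto the centered ball of radius $\sqrt\tau$. By \eqref{eq:moment} with $F=z$, the squared error is $\mathcal O(\tau(\eta^2\wedge1))$ on $\{V\le\tau\}$. Elsewhere it is at most $4V\le4V^2$. By \eqref{eq:eta} and \eqref{eq:emp}, the mean squared error in $L^2(p_\sigma)$ is $\mathcal O(\tau/(m\sigma^d)+1/n)$.

The same argument, applied to $Q$ and the target sample, estimates $\pi_y^{f^\star}(z)$ with mean squared error $\mathcal O(\tau/(n\sigma^d))$ in $L^2(q_\sigma)$. Since $p_\sigma\asymp q_\sigma$, the resulting estimator of $g^\star_\sigma$ has risk $\mathcal O(\tau/(n\sigma^{d+2}))=\mathcal O(\tau\rho_\sigma)$.\qed

\section{Proof of Theorem~\ref{thm:lower}: Minimax lower bound}\label{app:lower}
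We use the following form of Assouad's lemma (see \cite{tsybakov}). For $\omega\in\{-1,1\}^N$ and an index $j$, let $\omega'$ denote $\omega$ with its $j$th sign reversed.

\begin{lemma}\label{lem:assouad}
Consider pairs $(P_\omega,Q_\omega)$ with score differences $g^\omega_\sigma$, and disjoint sets $B_1,\dots,B_N\subset\R^d$. Suppose that for all $\omega$ and $j$,
\[
m\,\KL(P_\omega\|P_{\omega'})+n\,\KL(Q_\omega\|Q_{\omega'})\le\tfrac12,
\]
and that $|g_\sigma^\omega-g_\sigma^{\omega'}|\ge\kappa$ and $P_\omega*\varphi_\sigma\ge\underline p$ on $B_j$. Then the risk at level $\sigma$ of any estimator, averaged over $\omega$, is at least $\frac18\kappa^2\underline p\sum_j|B_j|$.
\end{lemma}
\begin{proof}
By Pinsker's inequality, the laws of the data under $\omega$ and $\omega'$ have total variation distance at most $1/2$. For $y\in B_j$ we have $|\widehat g(y)-g^\omega_\sigma(y)|^2+|\widehat g(y)-g^{\omega'}_\sigma(y)|^2\ge\kappa^2/2$. The two expected squared errors at $y$ therefore average to at least $\kappa^2/8$. Average over $\omega$, integrate over $B_j$ and sum over $j$.
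\end{proof}
Because the lemma bounds an average risk, its conclusion can be integrated in $\sigma$ for a fixed family.

For $h\in(0,1]$, let $x_1,\dots,x_N$ be the centers of a grid of $N=\lfloor1/h\rfloor^d\asymp h^{-d}$ cubes of side $h$ in $\Omega$. Below, $\gamma=\gamma(d)\le1/4$ is small enough for both Step 1 and Step 4.

\proofstep{Step 1: The effect of reversing one bump.}
Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\psi=0$ and $\psi(x)=e^{x\cdot e_1}$ for $|x|\le1/4$. For $0<a\le\gamma$, define
\[
b_\omega(x):=\mathbf 1_\Omega(x)+a\sum_j\omega_j\,\psi\big((x-x_j)/h\big).
\]
For small $\gamma$, this is a probability density with values in $[1/2,2]$ on $\Omega$. The bumps have disjoint supports, so for each fixed $\alpha>0$,
\begin{equation}\label{eq:bumps}
\|b_\omega-1\|_{C^\alpha}+\|\log b_\omega\|_{C^\alpha}\lesssim ah^{-\alpha},\qquad\|b_\omega-b_{\omega'}\|_{L^2}^2\lesssim a^2h^d .
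\end{equation}
Put $\Lambda:=\omega_j\log\big((b_\omega*\varphi_\sigma)/(b_{\omega'}*\varphi_\sigma)\big)$, with no convolution when $\sigma=0$. We claim that for $0\le\sigma\le\gamma h$,
\begin{equation}\label{eq:flip}
\partial_1\Lambda\ge a/h,\qquad\partial_1^2\Lambda\ge a/h^2,\qquad\mathbf 1_\Omega*\varphi_\sigma\ge1/2\qquad\text{on }B(x_j,h/4).
\end{equation}
To see this, use the coordinate $\tilde y=(y-x_j)/h$ and write $b_\omega*\varphi_\sigma=F+\omega_jaG$, where $G=\psi*\varphi_{\sigma/h}$. Here $F$ is the convolution with $\varphi_{\sigma/h}$ of a function that equals $1$ on $(-\frac12,\frac12)^d$ and takes values in $[0,2]$. As $\sigma/h\to0$, we have $F\to1$ and $G\to\psi$ in $C^2$ on $\{|\tilde y|\le1/4\}$, uniformly in all other parameters. Consequently,
\[
\Lambda/a=2a^{-1}\operatorname{artanh}(aG/F)\longrightarrow2e^{\tilde y_1}
\]
in $C^2$ on this ball, uniformly as $(a,\sigma/h)\to0$. Since $2e^{-1/4}>1$, the first two claims hold for small $\gamma$. The third holds because the ball is at distance at least $h/4$ from the complement of $\Omega$.

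In Steps 2 and 3 we take $B_j=B(x_j,h/8)$ and $\underline p=1/4$, so that $\underline p\sum_j|B_j|\gtrsim1$.

\proofstep{Step 2: Uniform source, unknown ratio.}
Let $P$ be uniform and $f_\omega=\log b_\omega$, with $h=n^{-1/(2s+d)}$ and $a=ch^s$. By \eqref{eq:bumps}, for small $c$ we have $f_\omega\in\cH$ and $n\KL(Q_\omega\|Q_{\omega'})\le Cna^2h^d\le1/2$. Also, $g^\omega_\sigma-g^{\omega'}_\sigma=\omega_j\nabla\Lambda$. By \eqref{eq:flip}, Lemma~\ref{lem:assouad} applies with $\kappa=a/h$ at every $\sigma\in[0,\gamma h]$. Hence
\[
\cR_0(\beta)\gtrsim h^{2s-2}=n^{-\frac{2(s-1)}{2s+d}}\quad(\beta>0),\qquad\cR_{\rm int}(\beta)\gtrsim h^{2s}=n^{-\frac{2s}{2s+d}}\quad(\beta\ge0).
\]

\proofstep{Step 3: Known ratio, unknown source.}
Let $\theta=L\wedge1$ and $f^\star(x)=\theta\,x\cdot e_1$, which belongs to $\cH$. For any $h\in(0,1]$, let $P_\omega$ have density $b_\omega$, where
\[
a=c\min\{h^\beta,(mh^d)^{-1/2}\}.
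\]
For small $c$, we have $P_\omega\in\cP_\beta$. The densities of $P_\omega$ and $Q_\omega=P_\omega^{f^\star}$ are bounded above and below on $\Omega$. The normalizing constants of $Q_\omega$ and $Q_{\omega'}$ differ by $\mathcal O(\|b_\omega-b_{\omega'}\|_{L^2})$. Both divergences in Lemma~\ref{lem:assouad} are therefore $\mathcal O(a^2h^d)$. Since $n\le m$, its information condition holds for small $c$.

Let $\sigma\in[\gamma h/2,\gamma h]$, so that $\theta\sigma^2\le h/8$. For $y\in B_j$, \eqref{eq:linear} and \eqref{eq:flip} give
\[
\omega_j\,e_1\cdot(g_\sigma^\omega-g_\sigma^{\omega'})(y)=\int_0^{\theta\sigma^2}\partial_1^2\Lambda(y+te_1)\,\dd t\ge\frac{\theta\sigma^2a}{h^2}\ge\frac{\theta\gamma^2}4\,a .
\]
The average risk is thus $\gtrsim a^2$ throughout this range of $\sigma$. Taking $h=\sigma/\gamma$ proves \eqref{eq:hump}. Taking $h=m^{-1/(2\beta+d)}$ gives
\[
\sup_\sigma\cR_\sigma(\beta)\gtrsim m^{-\frac{2\beta}{2\beta+d}},\qquad\cR_{\rm int}(\beta)\gtrsim a^2h^2\asymp m^{-\frac{2(\beta+1)}{2\beta+d}}.
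\]
Together with Step 2, this proves the converses of (i) and (iii).

\proofstep{Step 4: A source made of pairs of atoms.}
Let $0<\sigma\le\gamma$ and $h\in[\sigma/\gamma,1]$. Let $P$ be uniform on the $2N$ points $x_j\pm\sigma e_1$. Fix $\tilde\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\tilde\psi(x)=x\cdot e_1$ for $|x|\le1/4$, and set
\[
f_\omega(x)=\log\Big(1+a\sum_j\omega_j\tilde\psi\big((x-x_j)/h\big)\Big),\qquad\Big(\frac ah\Big)^2=c\min\Big\{h^{2s-2},\frac1{n\sigma^2h^d}\Big\}.
\]
For small $c$, we have $f_\omega\in\cH$. With $\epsilon=a\sigma/h$, the target $Q_\omega$ gives mass $(1\pm\omega_j\epsilon)/(2N)$ to $x_j\pm\sigma e_1$. Hence $n\KL(Q_\omega\|Q_{\omega'})\le Cn\epsilon^2h^d\le1/2$.

In the coordinate $\tilde y=(y-x_j)/\sigma$, we have $N\sigma^d\,Q_\omega*\varphi_\sigma=F+\omega_j\epsilon G$, where
\[
G=\tfrac12\big(\varphi_1(\tilde y-e_1)-\varphi_1(\tilde y+e_1)\big),\qquad F=\tfrac12\big(\varphi_1(\tilde y-e_1)+\varphi_1(\tilde y+e_1)\big)+F_{\rm far}.
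\]
The term $F_{\rm far}$ comes from the other atoms and does not depend on $\omega_j$. In this normalization those atoms have weights at most $1$, and they lie within distance $1$ of the nonzero points of $(h/\sigma)\mathbb Z^d$. So $F_{\rm far}\to0$ and $G/F\to\tanh\tilde y_1$ in $C^1$ on $\{|\tilde y|\le1\}$, uniformly as $\sigma/h\to0$. Since $\tanh'\ge0.4$ on $[-1,1]$, for small $\gamma$ we obtain
\[
|g_\sigma^\omega-g_\sigma^{\omega'}|\ge\frac2\sigma\,\partial_{\tilde y_1}\operatorname{artanh}(\epsilon G/F)\ge\frac\epsilon{2\sigma}=\frac a{2h}\qquad\text{on }B_j:=B(x_j,\sigma).
\]
On these balls $p_\sigma\gtrsim1/(N\sigma^d)$. Lemma~\ref{lem:assouad} gives $\cR_\sigma(0)\gtrsim(a/h)^2$. The choice $h=1\wedge\max\{\sigma/\gamma,(n\sigma^2)^{-1/(d+2s-2)}\}$ yields
\[
\cR_\sigma(0)\gtrsim\min\Big\{1,\ (n\sigma^2)^{-\frac{2(s-1)}{d+2s-2}},\ \frac1{n\sigma^{d+2}}\Big\}.
\]
Combining this with \eqref{eq:hump} for $\beta=0$ proves $\cR_\sigma(0)\gtrsim\rho_\sigma$ for $\sigma\le\gamma$.

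\proofstep{Step 5: Noise of constant order.}
For $\gamma\le\sigma\le1$ we have $\rho_\sigma\asymp1/n$. Let $P$ be uniform on $\{0,e_1\}$ and $f_\pm(x)=\pm cn^{-1/2}x\cdot e_1$. The two targets have KL divergence $\mathcal O(c^2/n)$. Their posterior probabilities of $e_1$ have logits $(y_1-\frac12)/\sigma^2\pm cn^{-1/2}$, which are bounded for $y\in\Omega$. By \eqref{eq:cov}, the two score differences are $\gtrsim n^{-1/2}$ apart on $\Omega$, where $p_\sigma\gtrsim1$. Lemma~\ref{lem:assouad} with $N=1$ gives $\cR_\sigma(0)\gtrsim1/n$.

The source is fixed in Steps 2, 4 and 5, and $f^\star$ is fixed in Step 3. This proves the last two assertions of the theorem.\qed

\section{Proofs for the extensions (Section~\ref{sec:gen})}\label{app:gen}

\subsection{Proof of Theorem~\ref{thm:dim}}
\proofstep{Step 1: Upper bounds.}
Let $S$ be the support of $P$. For $\beta=0$, the dimension enters the exponents of Appendix~\ref{app:upper} in three places. The first is \eqref{eq:emp}, where covering $S$ by cubes of side $\bar\sigma$ gives $\E\Delta\lesssim1/(m\bar\sigma^k)$. The second is the count of cells in Step 4 of the proof of Theorem~\ref{thm:upper}, where only $\mathcal O(\sigma^{-k})$ cells meet $S$.

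The third is the term $\log|\cF|$ in Lemma~\ref{lem:oracle}. The empirical loss and $\cE(f)$ depend only on $f|_S$. Hence $|\cF|$ may be replaced by the number of distinct restrictions to $S$. It remains to construct a finite class, independent of $S$, that satisfies \eqref{eq:net} and has at most $\exp(Ch^{-k})$ restrictions.

Extend $f^\star$ to $\R^d$ with $C^s$ norm $\mathcal O(1)$. Expand it in compactly supported wavelets of regularity greater than $s$, normalized in the supremum norm, with the scaling functions included in level $0$ \cite{meyer}. At level $i\ge0$, the coefficients are bounded by $C2^{-is}$. The basis functions at that level have gradients $\mathcal O(2^i)$, and their supports have diameter $\mathcal O(2^{-i})$ and bounded overlap.

Choose an integer $l\ge0$ with $2^{-l}\asymp h$. Let $\cF$ consist of the sums of basis functions that meet $\Omega$ and have level $i\le l$, with coefficients in $[-C2^{-is},C2^{-is}]\cap2^{-ls+i-l}\mathbb Z$. Truncating the expansion of $f^\star$ and rounding toward zero gives \eqref{eq:net}, by summing geometric series. Since $s>1$, the members of $\cF$ and their gradients are uniformly bounded. So $\cF\subset\cH_1$ after enlarging the constant $L$ in $\cH_1$ and in $K$.

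Only $\mathcal O(2^{ik})$ basis functions of level $i$ meet $S$, and each coefficient takes $\mathcal O(2^{(l-i)(s+1)})$ values. The logarithm of the number of restrictions is therefore at most
\[
C\sum_{i\le l}2^{ik}(1+l-i)\lesssim h^{-k}.
\]
The proofs of Theorem~\ref{thm:upper}(i) for $\beta=0$ and of (ii) now apply with $k$ in place of $d$ in the exponents.

\proofstep{Step 2: Lower bounds.}
Take $P=P_1\otimes\delta_0$, with $P_1$ on $[0,1]^k$, and let $f^\star$ depend only on the first $k$ coordinates. Then $P\in\cP_{0,k}$, and $g^\star_\sigma$ is the $k$-dimensional score difference padded with zeros. Given any estimator, keep its first $k$ components and average them over the last $d-k$ variables with weight $\varphi_\sigma$. By Jensen's inequality, this produces a $k$-dimensional estimator with no larger loss. Theorem~\ref{thm:lower} in dimension $k$ finishes the proof.\qed

\subsection{Proof of (\ref{eq:girsanov}) and Theorem~\ref{thm:w2}}
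\proofstep{Step 1: The sampling bound.}
With $v=0$ and $Y_0\sim p_{\sqrt T}$, the process \eqref{eq:sde} is the time reversal of a Brownian motion started from $P$. It therefore converges almost surely as $t\uparrow T$. Starting from $\mathcal N(0,TI_d)$ and adding a bounded drift is an absolutely continuous change of the path law. Hence $Q^v$ is well defined.

Write $q_\sigma=P^f*\varphi_\sigma$. The time reversal of a Brownian motion started from $P^f$ solves \eqref{eq:sde} with the field $g[P,f]$. By \eqref{eq:cov}, this field is bounded on each time interval $[0,t]$ with $t<T$. Girsanov's theorem and data processing give
\[
\KL\big(q_{\sigma(t)}\,\|\,\mathrm{Law}(Y_t)\big)\le\KL\big(q_{\sqrt T}\,\|\,\mathcal N(0,TI_d)\big)+\frac{e^{2L}}2\|v-g[P,f]\|_{\rm int}^2 .
\]
By convexity, the first term on the right is at most $P^f(|x|^2)/(2T)\le d/(2T)$. Letting $t\uparrow T$ and using lower semicontinuity of $\KL$ proves \eqref{eq:girsanov}.

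\proofstep{Step 2: Stability.}
We have $e^{-\tau/8}=\varepsilon^2$. Lemmas~\ref{lem:post} and~\ref{lem:source} give
\[
\|v-g[P,f]\|_{\rm int}^2\lesssim\int_0^\infty w_\sigma^2\Big[\tau^2\Big(1\wedge\frac{\varepsilon^2}{\bar\sigma^2}\Big)+\varepsilon^2\Big]\sigma\,\dd\sigma\lesssim\varepsilon^2\log^3(1/\varepsilon).
\]
The KL bound follows from \eqref{eq:girsanov}.

\proofstep{Step 3: The converse.}
Use the family of Step 3 in Appendix~\ref{app:lower}, with $h=\varepsilon/\sqrt d$ and $a=\gamma$. Each $P_\omega$ differs from the uniform law only by moving mass within the grid cubes, so $W_2(P_\omega,P')\le\sqrt d\,h=\varepsilon$. A fixed field $v$ is an estimator that uses no data, so Lemma~\ref{lem:assouad} applies with $m=n=0$. Its loss, averaged over $\omega$, is $\gtrsim1$ at every $\sigma\in[\gamma h/2,\gamma h]$. Its average integrated loss is therefore $\gtrsim h^2\asymp\varepsilon^2$.\qed

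\end{document}
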